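# Optimal Round and Oracle Complexity for High-order Nonconvex Finite-sum Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

For an average of $n$ nonconvex functions with Lipschitz $p$-th derivatives, Zhou & Gu (2022) find an $\epsilon$-stationary point with $\widetilde O(n^{1-1/(2p)}\epsilon^{-(p+1)/p})$ oracle calls in any dimension. Wu et al. (2026) proved that this rate is optimal for fixed $p$ and fixed confidence. However, both algorithms take a factor $n^{(p-1)/(2p)}$ more sequential rounds of oracle calls than the deterministic method. We remove this factor. For every $p\ge2$, we give a dimension-free algorithm that makes the optimal number of calls in only $O(\epsilon^{-(p+1)/p})$ rounds, each consisting of one minibatch at one point. It uses neither function values nor global minimization of a Taylor model. We also prove lower bounds that match both counts up to absolute constants. They hold for every order $p$, every failure probability $\delta\le1/3$, and every moment $q\in[1,\infty]$ in which smoothness is averaged over the components. This settles three questions left open by Wu et al.: the dependence on $p$, the dependence on $\delta$, and whether a second moment is necessary.

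## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1.1}$$

where the components may be nonconvex and have $L_p$-Lipschitz derivatives of order $p\ge2$. The task is to find an $\epsilon$-stationary point, that is, a point with $\|\nabla f(x)\|\le\epsilon$. One oracle call returns the first $p$ derivatives of one component at one point.

A method has two oracle costs. One is the total number of *calls*. The other is the number of *rounds*, where a round is a batch of calls chosen before any of their replies is seen. For a minibatch method, the number of rounds is the iteration count. With $\Delta_f$ the initial gap, the natural unit for both costs is

$$Q:=\frac{\Delta_f\,(L_p/p!)^{1/p}}{\epsilon^{(p+1)/p}}=\Theta\Big(\frac{\Delta_fL_p^{1/p}}{p\,\epsilon^{(p+1)/p}}\Big).\tag{1.2}$$

Known methods fall into three groups.

- *Few rounds and many calls.* The high-order regularized method (HR) of Birgin et al. (2017) takes $O_p(Q)$ rounds, but it queries all $n$ components in each round.
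- *Few calls and many rounds.* TP-TE (Zhou & Gu, 2022, Theorem 5.8) makes $\widetilde O_p(n^{1-1/(2p)}Q)$ calls. Wu et al. (2026) removed the logarithm by using function values, and proved a matching lower bound for fixed $p$. Both algorithms use minibatches of size $O(\sqrt n)$, and their round counts are of order $n^{(p-1)/(2p)}Q$.
- *Few rounds and few calls, with dependence on the dimension.* For $p=2$, STR2 (Shen et al., 2019) attains both counts up to logarithms. It estimates the Hessian in operator norm, which costs a factor $\log d$.

*Table 1.* Costs under individual smoothness and constant confidence, for $Q\ge n^{1/(2p)}$. A subscript $p$ marks constants that depend on $p$. Round counts of earlier methods are computed from their stated parameters.

| Method | Oracle calls | Rounds | Dimension-free? |
|---|---|---|---|
| HR (Birgin et al., 2017) | $O_p(nQ)$ | $O_p(Q)$ | yes |
| STR2, $p=2$ (Shen et al., 2019) | $\widetilde O(n^{3/4}Q\log d)$ | $O(Q)$ | no |
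| TP-TE (Zhou & Gu, 2022) | $\widetilde O_p(n^{1-1/(2p)}Q)$ | $\widetilde O_p(n^{(p-1)/(2p)}Q)$ | yes |
| Wu et al. (2026) | $O_p(n^{1-1/(2p)}Q)$ | $O_p(n^{(p-1)/(2p)}Q)$ | yes |
| **PF-TE (Theorem 5.3)** | $O(n^{1-1/(2p)}Q)$ | $O(Q)$ | **yes** |
| Lower bounds (Wu et al., 2026; H. Zhou et al., 2025) | $\Omega_p(n^{1-1/(2p)}Q)$ | $\Omega_p(Q)$ | – |
| **Lower bound (Theorem 6.1)** | $\Omega(n^{1-1/(2p)}Q)$ | $\Omega(Q)$ | – |

This leaves the following question.

*Can a dimension-free method be optimal in calls and in rounds at the same time?*

We show that it can. Our method, Prefetched Taylor Expansion (PF-TE), succeeds with probability $1-\delta$ using $O(1+Q)$ rounds and

$$O\Big(n+\min\Big\{nQ,\ \ n^{1-\frac1{2p}}Q+(nQ)^{\frac{2p}{2p+1}}\log^{\frac1{2p+1}}(1/\delta)\Big\}\Big)\tag{1.3}$$

calls. Both bounds are optimal up to absolute constants. The saving in rounds over earlier dimension-free methods with this call rate is $n^{1/4}$ for $p=2$ and $n^{1/3}$ for $p=3$, and it tends to $\sqrt n$ as $p$ grows. We also find the optimal complexity when smoothness holds only in a $q$-th moment over the components.

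**Notation** We write $\|\cdot\|$ for the Euclidean norm and for the induced operator norm of tensors. For a symmetric tensor $J$ of order $k$, this norm equals $\sup_{\|h\|=1}|J[h,\dots,h]|$ (see Zhang et al., 2012). The closed ball is $\mathbb B(x,r)$, and $[n]=\{1,\dots,n\}$. For a family $(A_i)_{i\in[n]}$, let $\|A_i\|_{(q)}=(\frac1n\sum_i\|A_i\|^q)^{1/q}$, with the maximum when $q=\infty$. The Taylor polynomial of $g$ at $y$, without its constant term, is

$$\mathcal T_yg(x)=\sum_{j=1}^p\frac1{j!}\langle\nabla^jg(y),(x-y)^{\otimes j}\rangle .$$

We let $\operatorname{clip}(v)$ be the projection of $v$ onto $\mathbb B(0,\tau)$. The symbols $O,\Omega,\Theta$ without a subscript hide absolute constants only, and a tilde hides logarithms.

## 2. Related Work

**High-order finite sums** Emmenegger et al. (2022) gave the first lower bounds for this oracle. Zhou & Gu (2022) introduced the Taylor control variate on which our estimator is built. The closest work is Wu et al. (2026). For fixed $p\ge2$ and constant confidence, they prove that the call complexity is $\Theta_p(n+n^{1-1/(2p)}Q)$ under both individual and mean-squared smoothness. For general $\delta$ their upper bound adds $O_p(n\log(1/\delta))$. They list growing $p$, sharp dependence on $\delta$, and the necessity of second moments as unresolved. Their lower bound extends the weakly biased tables that Peng et al. (2026) used for $p=1$.

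**Lower bounds for a single function** Carmon et al. (2020) proved that $\Omega_p(Q)$ calls are needed. Their bound matches HR up to a factor polynomial in $p$. H. Zhou et al. (2025) proved the same order for the number of rounds. For fixed $p$ our lower bound on rounds is therefore known, and what we add to it is the sharp dependence on $p$.

**Variance reduction** Recursive gradient estimators come from SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018). Spending one sampled Hessian on each inner step appears in LiSSA (Agarwal et al., 2017) and in the estimator of Arjevani et al. (2020). Clipped variance reduction has been studied for online first-order problems with heavy tails (Liu et al., 2023; Fradin et al., 2025). The latter work also treats average smoothness with moments below two.

## 3. Preliminaries and Assumptions

Throughout, $p\ge2$ is an integer, $q\in[1,\infty]$, and $L_p,\Delta_f,\epsilon>0$. The oracle is the one used by Zhou & Gu (2022).

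**Definition 3.1.** On input $(x,i)$, the incremental high-order oracle (IHO) returns $(\nabla f_i(x),\dots,\nabla^pf_i(x))$.

**Assumption 3.2.** Every $f_i$ is $C^p$, and $\|\nabla^pf_i(x)-\nabla^pf_i(y)\|_{(q)}\le L_p\|x-y\|$ for all $x,y$.

The case $q=\infty$ is the assumption of Zhou & Gu, and $q=2$ is mean-squared smoothness. The assumption becomes weaker as $q$ decreases.

**Assumption 3.3.** The starting point is $0$, and $f(0)-\inf f\le\Delta_f$.

The usual Taylor bound holds in the averaged norm.

**Lemma 3.4.** Under Assumption 3.2, for $1\le j\le p$ and all $x,y$,

$$\|\nabla^jf_i(x)-\nabla^j\mathcal T_yf_i(x)\|_{(q)}\le\frac{L_p}{(p+1-j)!}\|x-y\|^{p+1-j}.$$

*Proof.* See Appendix A. □

We use the abbreviations

$$H=\frac{L_p}{p!},\qquad r_\epsilon=\Big(\frac\epsilon H\Big)^{1/p},\qquad \ell=\log\frac1\delta,\qquad \alpha=1-\frac1{\min\{q,2\}}\in\Big[0,\frac12\Big],$$

so that $Q=\Delta_f/(\epsilon r_\epsilon)$. The optimal number of calls will be of order

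$$N_*:=n+\min\Big\{nQ,\ \ n^{1-\alpha/p}Q+(nQ)^{\frac p{p+\alpha}}\ell^{\frac\alpha{p+\alpha}}\Big\}.\tag{3.1}$$

For $q\ge2$ this is (1.3). Define also

$$m_*:=\max\Big\{1,\ \min\big\{Q,\ n^{\alpha/p},\ (nQ/\ell)^{\frac\alpha{p+\alpha}}\big\}\Big\}.\tag{3.2}$$

Then $nQ/m_*=\min\{nQ,\max\{n,\ n^{1-\alpha/p}Q,\ (nQ)^{p/(p+\alpha)}\ell^{\alpha/(p+\alpha)}\}\}$, and hence

$$nQ/m_*\le N_*\le n+2nQ/m_*.\tag{3.3}$$

## 4. Warm-up: Descent with Inexact Models

We first describe a scheme that works with any gradient estimator. It moves by short steps on explicit polynomials. Given a polynomial $M$, a point $w$ and a radius $s$, let $\mathrm{Step}(M,w,s)$ be a deterministic procedure that returns $w^+\in\mathbb B(w,s)$ with

$$M(w^+)\le M(w)-\tfrac\epsilon2\|w^+-w\|,\tag{4.1}$$

$$\|w^+-w\|<s\ \Longrightarrow\ \|\nabla M(w^+)\|\le\tfrac34\epsilon.\tag{4.2}$$

Such a procedure is given at the end of this section.

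> **Algorithm 1** Meta algorithm
>
> **Require:** integers $K,m,b$ and a radius $r$. Set $s=r/b$, $R=mr$ and $z_0=0$.
>
> **For** $k=0,\dots,K-1$ (one *epoch*):
> 1. Query all components at $z=z_k$ and store the replies. If $\|\nabla f(z)\|\le\epsilon$, return $z$. Set $w_0=z$.
> 2. **For** $t=0,\dots,mb-1$:
>    - Obtain $u_t$ from Algorithm 2, and set $M_t(x)=\mathcal T_zf(x)+\langle u_t,x\rangle$.
>    - Set $w_{t+1}=\mathrm{Step}(M_t,w_t,s)$. If $\|w_{t+1}-w_t\|<s$, leave this loop.
> 3. Let $z_{k+1}$ be the last point computed.
>
> **Return** $z_K$.

Define the error of epoch $k$ by

$$\mathcal E_k=\max_t\ \max_{x\in\mathbb B(w_t,s)}\|\nabla f(x)-\nabla M_t(x)\|,$$

where $t$ ranges over the steps taken. The next two lemmas hold however large this error is.

**Lemma 4.1.** If $\|\nabla f(z_{k+1})\|>\epsilon$, then $f(z_{k+1})-f(z_k)\le(3\mathcal E_k-\epsilon/2)R$.

*Proof.* Integrating $\nabla f-\nabla M_t$ along a step and using (4.1) gives

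$$f(w_{t+1})-f(w_t)\le(\mathcal E_k-\epsilon/2)\|w_{t+1}-w_t\|.$$

If all $mb$ steps have length $s$, their total length is $R$ and the claim follows.

Otherwise the last step is shorter than $s$. By (4.2) and the hypothesis, $\mathcal E_k>\epsilon/4$. The total length is at most $R$, so $f(z_{k+1})-f(z_k)\le\mathcal E_kR\le(3\mathcal E_k-\epsilon/2)R$. □

**Lemma 4.2.** Let $K\ge4\Delta_f/(\epsilon R)$. If the output of Algorithm 1 is not $\epsilon$-stationary, then all $K$ epochs were completed and $\sum_k\mathcal E_k\ge K\epsilon/12$.

*Proof.* In this case none of $z_0,\dots,z_K$ is $\epsilon$-stationary. Summing Lemma 4.1 gives $3\sum_k\mathcal E_k\ge K\epsilon/2-\Delta_f/R\ge K\epsilon/4$. □

**Difference from earlier schemes** The use of an interior step as a sign of stationarity follows Zhou & Gu (2022). Their analysis needs every estimate to be accurate, which requires a union bound over all steps. Wu et al. (2026) instead reject bad epochs by evaluating $f$. Lemma 4.2 needs only the *average* error to be small, so neither device is required.

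**Implementation of Step** Let $\Gamma>0$ bound $\|\nabla^2M\|$ on $\mathbb B(w,s)$. Such a bound can be computed from the coefficients of $M$. Start at $v=w$. While $v$ is interior and $\|\nabla M(v)\|>3\epsilon/4$, move along $-\nabla M(v)$ for a distance $\epsilon/(2\Gamma)$, stopping earlier if the boundary is reached.

A move of length $h\le\epsilon/(2\Gamma)$ lowers $M$ by at least $h(3\epsilon/4-\Gamma h/2)\ge h\epsilon/2$. Since $M$ is bounded on the ball, the loop ends, and its last point satisfies (4.1) and (4.2). The procedure makes no oracle call and solves no global minimization problem. Its arithmetic cost depends on $\Gamma$. As in the earlier works, we do not count computation between oracle calls.

## 5. The Prefetched Taylor Expansion Estimator

### 5.1. Construction

In TP-TE, all derivatives of order two and above are extrapolated from the snapshot $z$. Far from $z$ they are inaccurate, so the steps must be short, and each step costs a round. Estimating these tensors in operator norm would permit longer steps, but the available concentration bounds depend on $d$.

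We keep the short steps and take them without contacting the oracle. At an *anchor* $y$ we query a whole minibatch in one round. Near $y$, the resulting Taylor polynomials stand in for the components. We use them one at a time, one per step, so that each sample is independent of the step it measures. Only vectors have to concentrate. At the next anchor, a second minibatch corrects the Taylor remainder, which would otherwise accumulate.

The estimator $u_t$ tracks $\Phi(w_t;y)$, where

$$\Phi_i(x;y)=\nabla\mathcal T_yf_i(x)-\nabla\mathcal T_zf_i(x),\qquad \Phi=\frac1n\sum_{i=1}^n\Phi_i .$$

A *list* means $b$ independent uniform draws from $[n]$.

> **Algorithm 2** PF-TE, at step $t$ of an epoch
>
> **Require:** clipping level $\tau$.
> 1. If $t=0$, set $y=z$, draw lists $\mathcal I,\mathcal J$, and return $u_0=0$.
> 2. Take the next unused entry $i$ of $\mathcal I$ and set
> $$u_t=u_{t-1}+\operatorname{clip}\big(\Phi_i(w_t;y)-\Phi_i(w_{t-1};y)\big).$$
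> 3. If $b$ divides $t$:
>    - Draw new lists $\mathcal I',\mathcal J'$. In one round, query the entries of $\mathcal J,\mathcal I',\mathcal J'$ at $w_t$.
>    - Add $\sum_{i\in\mathcal J}\operatorname{clip}\big(\tfrac1b[\nabla f_i(w_t)-\nabla\mathcal T_yf_i(w_t)]\big)$ to $u_t$.
>    - Replace $(y,\mathcal I,\mathcal J)$ by $(w_t,\mathcal I',\mathcal J')$.
> 4. Return $u_t$.

The entries of the current lists have always been queried at both $y$ and $z$, so every update can be computed. An epoch consists of one full pass and at most $m-1$ further rounds of $3b$ calls each.

### 5.2. Complexity analysis

With $\eta=\epsilon/300$, the parameters are

$$m=\lfloor m_*\rfloor,\quad b=\Big\lceil\frac nm\Big\rceil,\quad r=\frac{r_\epsilon}{50},\quad K=\Big\lceil\frac{200Q}m\Big\rceil,\quad \lambda=\max\Big\{1,\frac{\ell m}Q\Big\},\quad \tau=\frac\eta\lambda.\tag{5.1}$$

Let $y_t=w_{b\lfloor t/b\rfloor}$ be the anchor after $u_t$ has been computed. The first lemma reduces the model error to the tracking error.

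**Lemma 5.1.** In every epoch, $\mathcal E_k\le\eta+\max_t\|u_t-\Phi(w_t;y_t)\|$.

The second lemma gives the tracking error an exponential tail, even when $q<2$.

**Lemma 5.2.** Suppose $m\ge2$. There is a random variable $Y_k\ge0$, determined by the end of epoch $k$, such that

$$\max_t\|u_t-\Phi(w_t;y_t)\|\le2\eta+\tau Y_k,\qquad \mathbb E\big[e^{Y_k/10}\,\big|\,\text{earlier epochs}\big]\le2.$$

Together with Lemma 4.2, these give the main theorem. The proofs are in Appendix B.

**Theorem 5.3.** Let Assumptions 3.2 and 3.3 hold, and let $\delta\in(0,1)$. With the parameters (5.1), Algorithm 1 with Algorithm 2 returns an $\epsilon$-stationary point with probability at least $1-\delta$. Every run uses at most

$$1+201Q\ \text{ rounds}\qquad\text{and}\qquad 7n+2800\,nQ/m_*=O(N_*)\ \text{ IHO calls}.$$

All calls in a round are made at the same point.

**Remark 5.4.** With the parameters in its proof, Theorem 5.8 of Zhou & Gu (2022) gives $T=\Omega(p^2n^{(p-1)/(2p)}Q)$ iterations. For total failure probability $\delta$, it gives $\Theta(p\,n^{1-1/(2p)}Q\log^{1/(2p)}(4T/\delta))$ calls. Theorem 5.3 lowers the iteration count to $O(1+Q)$ and removes the factor $p$ from the calls. It also replaces the multiplicative logarithm by the additive term in (1.3), and it needs only $q=2$ to do so.

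**Remark 5.5.** Let $q\ge2$ and $A=n^{1-1/(2p)}Q$. The confidence term in (1.3) equals $A^{2p/(2p+1)}(n\ell)^{1/(2p+1)}$. It is at most $A$ as long as $n\ell\le A$. Beyond that point it is smaller than the term $n\ell$ of Wu et al. (2026), by the factor $(n\ell/A)^{2p/(2p+1)}$.

## 6. Matching Lower Bounds

Call a randomized algorithm *correct* if, in every dimension and on every instance satisfying Assumptions 3.2 and 3.3, it returns an $\epsilon$-stationary point with probability at least $1-\delta$. It may know all the parameters, and its queries and output are unrestricted.

**Theorem 6.1.** There is an absolute constant $c>0$ such that the following holds for all $n\ge1$, $p\ge2$, $q\in[1,\infty]$, $Q\ge1$ and $\delta\in(0,1/3]$. Suppose a correct algorithm always uses at most $N$ calls and at most $T$ rounds, where $N$ and $T$ are finite and independent of $d$. Then

$$N\ge cN_*\qquad\text{and}\qquad T\ge cQ.$$

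This remains true if each call also returns the value and all existing derivatives of the component.

The proof is in Appendix C. It has two main ingredients. The first is a smoothing kernel whose derivative bounds have the right growth in $p$ in every dimension. The second is a binary tree in which one hidden path carries the objective and all other edges average to zero. Opening a gate of the tree does not tell the algorithm whether it is on the path. This allows a change of measure that stays sharp for very small $\delta$.

The two theorems determine the iteration complexity at every batch size.

**Corollary 6.2.** In the parameter range of Theorem 6.1, let each round contain at most $B$ calls, where $B\ge1$ is an integer. The optimal dimension-free number of rounds is $\Theta(Q+N_*/B)$.

*Proof.* For the upper bound, split each round of Theorem 5.3 into batches of size at most $B$. For the lower bound, apply Theorem 6.1 with $N=BT$. □

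**Remark 6.3.** For $q\ge2$, constant $\delta$ and $Q\ge n^{1/(2p)}$, the speedup is linear in $B$ up to $B\asymp n^{1-1/(2p)}$, and no further. Theorem 5.8 of Zhou & Gu (2022) requires $B\le\sqrt n/p$.

**Remark 6.4.** For $1\le q\le2$ and constant $\delta$, the call complexity is $\Theta(n+n^{1-(q-1)/(qp)}Q)$. The exponent $1-1/(2p)$ is therefore attainable exactly when $q\ge2$. At $q=1$, full-batch methods are optimal.

## 7. Conclusion

We gave a dimension-free high-order method for nonconvex finite sums that is optimal in calls and in rounds at once. The upper and lower bounds agree up to absolute constants, uniformly in the order, the confidence and the moment of smoothness. Our hard instances can have exponentially large dimension, so the lower bounds do not address small fixed $d$. The best possible arithmetic cost between rounds also remains open.

## A. Proof of Lemma 3.4

Let $D_i^j=\nabla^j(f_i-\mathcal T_yf_i)$. For $j=p$ the claim is Assumption 3.2. For $1\le j<p$ we have $D_i^j(y)=0$, so

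$$D_i^j(x)=\int_0^1D_i^{j+1}(y+\theta(x-y))[x-y]\,d\theta .$$

By Minkowski's inequality and the claim for $j+1$,

$$\|D_i^j(x)\|_{(q)}\le\frac{L_p\|x-y\|^{p+1-j}}{(p-j)!}\int_0^1\theta^{p-j}d\theta=\frac{L_p\|x-y\|^{p+1-j}}{(p+1-j)!}.$$

Downward induction on $j$ completes the proof. □

## B. Proofs of the Results in Section 5

The norm $\|\cdot\|_{(q)}$ is nondecreasing in $q$, so we may assume $q\le2$ and $\alpha=1-1/q$. We use the following martingale inequality.

**Lemma B.1** (Pinelis, 1994, Theorem 3.4, in Bernstein form). Let $d_1,\dots,d_J$ be martingale differences in $\mathbb R^d$. Suppose that almost surely $\|d_l\|\le a$ for all $l$ and $\sum_l\mathbb E[\|d_l\|^2\mid\mathcal F_{l-1}]\le V$. Then for $v>0$,

$$\mathbb P\Big(\max_{j\le J}\Big\|\sum_{l\le j}d_l\Big\|\ge v\Big)\le2\exp\Big(-\frac{v^2}{2V+2av/3}\Big).$$

We first record some consequences of (5.1). Put $\sigma=2pHR^{p-1}s$. Since $p\ge2$, we have $4pHr^p=4p\epsilon/50^p\le\eta$. Also $mbs=R$ and $m^p\le n\le mb\le2n$. Therefore

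$$2mb\,\sigma=4pHR^p\le\eta\, m^p,\qquad \sigma\le\eta/2,\qquad Hr^p\le\eta/8.\tag{B.1}$$

On the convex set $\mathbb B(y,r)\cap\mathbb B(z,R)$, consider the Jacobian of $\Phi_i(\cdot\,;y)$, which is

$$(\nabla^2\mathcal T_yf_i-\nabla^2f_i)+(\nabla^2f_i-\nabla^2\mathcal T_zf_i).$$

By Lemma 3.4, its $(q)$-norm is at most $pH(r^{p-1}+R^{p-1})\le\sigma/s$. Minkowski's inequality then gives, for $x,x'$ in this set with $\|x-x'\|\le s$,

$$\|\Phi_i(x;y)-\Phi_i(x';y)\|_{(q)}\le\sigma.\tag{B.2}$$

### B.1. Proof of Lemma 5.1

For $t\le mb-1$ we have $\|w_t-y_t\|\le(b-1)s$ and $\|w_t-z\|\le(mb-1)s$. Hence $\mathbb B(w_t,s)\subseteq\mathbb B(y_t,r)\cap\mathbb B(z,R)$. For $x\in\mathbb B(w_t,s)$, write

$$\nabla f(x)-\nabla M_t(x)=[\nabla f(x)-\nabla\mathcal T_{y_t}f(x)]+[\Phi(x;y_t)-\Phi(w_t;y_t)]+[\Phi(w_t;y_t)-u_t].$$

The norm of an average is at most the $(q)$-norm of its terms. So the first bracket is at most $Hr^p$ by Lemma 3.4, and the second is at most $\sigma$ by (B.2). By (B.1), their sum is at most $\eta$. □

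### B.2. Proof of Lemma 5.2

Condition on the earlier epochs. Number the list entries $\iota_1,\iota_2,\dots$ in the order in which they are *used* in an update of $u_t$. This order is fixed in advance, so the $\iota_l$ are independent and uniform.

An entry is drawn and queried before it is used. However, no iterate, anchor or estimate depends on it until it is used. The $l$-th update therefore adds $\operatorname{clip}(X_l(\iota_l))$, where the map $X_l:[n]\to\mathbb R^d$ is determined by $\iota_1,\dots,\iota_{l-1}$. There are at most $J:=2mb$ updates, and we put $X_l=0$ after the epoch has ended.

Let $\bar X_l=\frac1n\sum_iX_l(i)$. For an update in line 2, $\bar X_l=\Phi(w_t;y)-\Phi(w_{t-1};y)$. For the $b$ updates in line 3, the means add up to

$$\nabla f(w_t)-\nabla\mathcal T_yf(w_t)=\Phi(w_t;w_t)-\Phi(w_t;y).$$

Since $\Phi(z;z)=0$, the means telescope. If $u_t$ is the result of $j$ updates, then

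$$u_t-\Phi(w_t;y_t)=\sum_{l\le j}\big[\operatorname{clip}(X_l(\iota_l))-\bar X_l\big].\tag{B.3}$$

Next, $\|X_l(i)\|_{(q)}\le\sigma$ for every $l$. For line 2 this is (B.2). For line 3, Lemma 3.4 gives the bound $Hr^p/b=Hr^{p-1}s\le\sigma$.

Since $m\ge2$, (3.2) gives $m^p\le n^\alpha$ and $m^p\le(nQ/(\ell m))^\alpha$. Thus $m^p\le(n/\lambda)^\alpha\le(J/\lambda)^\alpha$. By (B.1), $J\sigma\le\lambda\tau(J/\lambda)^{1-1/q}$, which rearranges to

$$J\sigma^q\le\lambda\tau^q.\tag{B.4}$$

Every vector $v$ satisfies

$$\|v-\operatorname{clip}(v)\|\le\tau^{1-q}\|v\|^q,\qquad \|\operatorname{clip}(v)\|^2\le\tau^{2-q}\|v\|^q .$$

Split each term of (B.3) into its conditional mean and a martingale difference $d_l$. By (B.4), the conditional means have total norm at most $J\sigma^q\tau^{1-q}\le\lambda\tau=\eta$. Moreover $\|d_l\|\le2\tau$, and the conditional second moments of the $d_l$ sum to at most $J\sigma^q\tau^{2-q}\le\lambda\tau^2$.

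Let $Z=\max_j\|\sum_{l\le j}d_l\|$. For $\theta\ge\lambda$, Lemma B.1 gives

$$\mathbb P(Z\ge\theta\tau)\le2\exp\Big(-\frac{\theta^2}{2\lambda+4\theta/3}\Big)\le2e^{-3\theta/10}.$$

Set $Y_k=\max\{Z/\tau-\lambda,0\}$. The tracking error is at most $\eta+Z\le2\eta+\tau Y_k$. Finally, $\mathbb P(Y_k>v)\le2e^{-3v/10}$ for $v\ge0$, so

$$\mathbb Ee^{Y_k/10}\le1+\int_0^\infty\tfrac1{10}e^{v/10}\cdot2e^{-3v/10}\,dv=2.\qquad\square$$

### B.3. Proof of Theorem 5.3

Since $m\le\max\{1,Q\}$, the number of rounds is at most $mK\le200Q+m\le201Q+1$. An epoch makes at most $n+3mb\le7n$ calls. Since $m\ge m_*/2$, we have $K\le1+400Q/m_*$. This gives the stated number of calls, which is $O(N_*)$ by (3.3).

Lemma 4.2 applies, because $4\Delta_f/(\epsilon R)=200Q/m\le K$. Failure therefore implies $\sum_k\mathcal E_k\ge K\epsilon/12=25K\eta$.

If $m=1$, the anchor is always $z$, so $\Phi_i=0$ and $u_t=0$. Lemma 5.1 gives $\mathcal E_k\le\eta$, and the algorithm never fails.

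If $m\ge2$, Lemmas 5.1 and 5.2 give $\mathcal E_k\le3\eta+\tau Y_k$. Failure then implies $\sum_kY_k\ge22K\lambda$. Put $Y_k=0$ for epochs that are not run. By iterated conditioning and Markov's inequality,

$$\mathbb P(\text{failure})\le2^Ke^{-2.2K\lambda}\le e^{-K\lambda}\le e^{-\ell}=\delta .$$

Here we used $\lambda\ge1$ and $K\lambda\ge(200Q/m)(\ell m/Q)\ge\ell$. □

## C. Proof of Theorem 6.1

Write $P=p+1$. We allow the reply to $(x,i)$ to be the germ of $f_i$ at $x$, which determines the value and all derivatives there. The hard functions are chains with flat gates, in the style of Carmon et al. (2020).

### C.1. A smoothing lemma

Smoothing by convolution was used for high-order lower bounds by Agarwal & Hazan (2018). We need a kernel supported in a small cube whose derivative bounds are independent of $d$ and grow only like $C^pp!$.

**Lemma C.1.** There is a probability density $\varphi$ on $[-1/8,1/8]$, depending only on $p$, with the following property. Let $\zeta\in\mathbb R^d$ have independent coordinates with density $\varphi$, and let $g:\mathbb R^d\to\mathbb R$ be bounded and measurable. Then $\mathcal Sg(x):=\mathbb E\,g(x+\zeta)$ is $C^P$, and

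$$|\nabla^P\mathcal Sg(x)[h,\dots,h]|\le(36P)^P\,\|g\|_\infty\|h\|^P.$$

If $g$ depends only on some of the coordinates, then $h$ on the right may be replaced by its restriction to them.

*Proof.* Let $A=2P$ and $I=[-\pi/2,\pi/2]$. On $I$, let $\kappa(t)$ be the multiple of $\cos^At$ with $\int_I\kappa^2=1$, and let $\kappa=0$ outside $I$. Then $\kappa\in C^P(\mathbb R)$. Put $\mathcal K(x)=\prod_l\kappa(x_l)$.

On $I$, the function $\kappa$ is proportional to $\sum_k\binom Ak e^{\mathrm i(2k-A)t}$, and these exponentials are orthogonal on $I$. By Parseval's identity, for $0\le j\le P$,

$$\|\partial_h^j\mathcal K\|_{L^2}^2=\mathbb E\langle h,\omega\rangle^{2j},$$

where the $\omega_l$ are independent and $\mathbb P(\omega_l=2k-A)=\binom Ak^2/\binom{2A}A$.

This is the law of the sum of $A$ draws without replacement from $A$ plus ones and $A$ minus ones. By Hoeffding (1963, Theorem 4), the expectation of a continuous convex function of such a sum does not decrease if the draws are made with replacement. We apply this to one coordinate at a time, so that each $\omega_l$ becomes a sum of $A$ independent signs. Expanding the power shows that the moment does not decrease when the signs are replaced by standard Gaussians. Hence

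$$\|\partial_h^j\mathcal K\|_{L^2}^2\le(2j-1)!!\,(A\|h\|^2)^j\le(2P^2\|h\|^2)^j,$$

where we used $(2j-1)!!\le j^j\le P^j$.

By the Leibniz rule and the Cauchy–Schwarz inequality, $\|\partial_h^P(\mathcal K^2)\|_{L^1}\le(2\sqrt2P\|h\|)^P$. Take $\varphi(t)=4\pi\,\kappa(4\pi t)^2$. This rescaling multiplies the bound by $(4\pi)^P$, and $8\sqrt2\pi<36$. Differentiating the kernel under the integral proves the inequality. The last claim holds because $\mathcal Sg$ depends on the same coordinates as $g$. □

### C.2. The chain

Partition the coordinates into *levels* $V_1,\dots,V_K$, each of size at least two. Their elements are called *nodes*. The *margin* of $\nu\in V_k$ is

$$\operatorname{mar}_\nu(x)=x_\nu-\max_{\mu\in V_k\setminus\{\nu\}}x_\mu .$$

We add a root $o$ at level $0$, with no coordinate and with margin $+\infty$. A node *leads* at $x$ if its margin is positive. Each level has at most one leader.

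Let $C(x)=\{y:\|y-x\|_\infty<1/4\}$. The germ of $\mathcal Sg$ at $x$ depends only on the restriction of $g$ to $C(x)$. On $C(x)$, every margin differs from its value at $x$ by less than $1/2$. This gives two facts.

- **(M1)** If $\nu$ does not lead at $x$, then $\operatorname{mar}_\nu<1$ on $C(x)$.
- **(M2)** If $\operatorname{mar}_\nu\ge2$ at some point of $C(x)$, then $\operatorname{mar}_\nu>1$ on all of $C(x)$.

Let $\Lambda(t)=5\min\{\max\{t+2,0\},7\}$, which takes values in $[0,35]$. For $\mu$ at level $k-1$ and $\nu$ at level $k$, define the *link*

$$g_{\mu\nu}(y)=-\mathbf 1\{\operatorname{mar}_\mu(y)\ge2\}\,\Lambda(y_\nu).$$

A *path* is a sequence $\pi=(\pi_0,\dots,\pi_K)$ with $\pi_0=o$ and $\pi_k\in V_k$. For a path, put $g_k=g_{\pi_{k-1}\pi_k}$ and

$$F_\pi(x)=\tfrac12\|x\|^2+\sum_{k=1}^K\mathcal Sg_k(x).$$

Finally, let $D_p=35(36P)^P$. Since $P\ge3$, the quadratic term contributes nothing to $P$-th derivatives.

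**Lemma C.2.**

(a) $F_\pi(0)-\inf F_\pi\le35K$.

(b) If $\|\nabla F_\pi(x)\|\le1$, then every $\pi_k$ leads at $x$.

(c) For each $k$, let $G_k$ be a linear combination of links from level $k-1$ to level $k$, with coefficients whose absolute values sum to at most $a$. Then $\|\nabla^P\sum_k\mathcal SG_k\|\le2aD_p$ everywhere.

*Proof.* (a) Every link takes values in $[-35,0]$.

(b) Each $g_k$ is nondecreasing in every coordinate off the path and nonincreasing in every coordinate on the path. Smoothing preserves both properties. For $\mu$ off the path, it follows that $\partial_\mu F_\pi(x)\ge x_\mu$, so $x_\mu\le1$.

We show by induction that $\operatorname{mar}_{\pi_k}(x)\ge3$. This holds for the root. If it holds for $k-1$, then the indicator in $g_k$ equals one on $C(x)$, and so

$$\partial_{\pi_k}F_\pi(x)\le x_{\pi_k}-(\mathcal S\Lambda)'(x_{\pi_k}).$$

The derivative $(\mathcal S\Lambda)'$ is nonnegative, and it equals $5$ on $[-1,4]$. The right side is therefore less than $-1$ whenever $x_{\pi_k}<4$. Hence $x_{\pi_k}\ge4$, and the margin of $\pi_k$ is at least $3$.

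(c) Let $\|h\|=1$, and let $h_k$ be the restriction of $h$ to $V_k$, with $h_0=0$. By Lemma C.1, the $P$-th derivative along $h$ has absolute value at most

$$aD_p\sum_k(\|h_{k-1}\|^2+\|h_k\|^2)^{P/2}\le aD_p\sum_k(\|h_{k-1}\|^2+\|h_k\|^2)\le2aD_p.\qquad\square$$

Call $(f_i)$ a *$(K,a)$-instance* if its average is some $F_\pi$ with $K$ levels and $\|\nabla^Pf_i(x)\|_{(q)}\le aD_p$ for all $x$. An algorithm *fails* on such an instance if its output has $\|\nabla F_\pi\|>1$.

**Lemma C.3.** Let $c_0=1/420000$, and suppose $Ka^{1/p}\le c_0Q$. Then a correct algorithm yields an algorithm with the same budgets that fails with probability at most $\delta$ on every $(K,a)$-instance.

*Proof.* From $P^P\le e^PP!$, $P\le2^p$, $36e<98$ and $35\cdot98\le59^p$, we get $D_p\le12000^p\,p!$. Let $\rho=12000\,a^{1/p}r_\epsilon$, and run the correct algorithm on the components $\epsilon\rho f_i(x/\rho)$.

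By Minkowski's inequality, these satisfy Assumption 3.2 with constant $\epsilon\rho^{-p}aD_p\le L_p$. Their gap is at most $35K\epsilon\rho\le Q\epsilon r_\epsilon=\Delta_f$. A point $x$ is $\epsilon$-stationary for them exactly when $\|\nabla F_\pi(x/\rho)\|\le1$. □

### C.3. The term $n$ and the number of rounds

**Lemma C.4.** In Theorem 6.1, $N>n/4$ and $T\ge c_0Q/4$.

*Proof.* Let $d=1$ and $\epsilon'=(1+1/p)^{p/(p+1)}\epsilon>\epsilon$. Choose $i_*\in[n]$ and $\theta\in\{\pm1\}$ uniformly and independently, and set

$$f_i(x)=\frac H{p+1}|x|^{p+1}-n\theta\epsilon'\,\mathbf 1\{i=i_*\}\,x .$$

Every $p$-th derivative is $L_p$-Lipschitz, and the gap equals $\epsilon r_\epsilon\le\Delta_f$. Every $\epsilon$-stationary point satisfies $\theta x>0$.

Suppose $N\le n/4$. Fix the algorithm's random seed and run it without the linear term, obtaining an output $\hat x$. With probability at least $\frac34\cdot\frac12>\delta$, this run does not query $i_*$ and $\theta\hat x\le0$. On this event the true run is identical and its output is not $\epsilon$-stationary. Hence $N>n/4$, and in particular $T\ge1$.

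For the rounds, let $K=\lfloor c_0Q/2\rfloor$ and suppose $T<K$. Take levels of size $d_0>2(N+1)K$, choose the $\pi_k$ independently and uniformly, and let $f_i=F_\pi$ for all $i$. By Lemma C.2(c), this is a $(K,2)$-instance.

Consider the simulation that answers round $k$ from $\frac12\|x\|^2+\sum_{j\le k}\mathcal Sg_j$. By (M1), its answer at $x$ is correct unless one of $\pi_k,\dots,\pi_K$ leads at $x$. In the simulation, the points of round $k$ are independent of $\pi_k,\dots,\pi_K$, and the output is independent of $\pi_K$.

By a union bound, with probability at least $1-(N+1)K/d_0>1/2$, all answers are correct and $\pi_K$ does not lead at the output. The algorithm then fails by Lemma C.2(b), which contradicts Lemma C.3. Thus $T\ge\max\{1,K\}\ge c_0Q/4$. □

The main term of the lower bound comes from the following proposition, which is proved in the next two subsections.

**Proposition C.5.** Let $n\ge64$, $K\ge80$ and $\lambda\in[1,n]$. Put $n_0=\lfloor n/16\rfloor$ and $a=64(n/\lambda)^\alpha$. There is a distribution on $(K,a)$-instances on which every algorithm with $N\le n_0K/40$ calls fails with probability greater than $e^{-\lambda K}$. If $\lambda=1$, it fails with probability at least $1/2$.

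### C.4. Proof of Proposition C.5 for $q\ge2$

**Construction.** Let the nodes form a complete binary tree of depth $K$, and let $\pi$ be the path to a uniformly random leaf. Write $\nu^-$ for the parent of $\nu$ and $|\nu|$ for its level. Put

$$n_1=\lfloor n/2\rfloor,\qquad t=\lfloor\sqrt{\lambda n}/8\rfloor,$$

so that $\sqrt{\lambda n}/16\le t\le n/8$.

As in Peng et al. (2026), we hide the signal in weakly biased tables with exact sums. Given $\pi$, each non-root node $\nu$ independently receives a uniformly random string $\beta_\nu\in\{0,1\}^n$ with exactly $n_1+t\mathbf 1\{\nu\in\pi\}$ ones. Define

$$f_i(x)=\tfrac12\|x\|^2+\sum_{\nu\ne o}\frac{n\beta_{\nu,i}-n_1}t\,\mathcal Sg_{\nu^-\nu}(x).$$

The coefficient of $\nu$ averages to $\mathbf 1\{\nu\in\pi\}$, so the average function is $F_\pi$.

By (M1), only the children of nodes that lead at $x$ contribute to the germ at $x$. There are at most two such nodes in each level, and each coefficient has absolute value at most $n/t\le16\sqrt{n/\lambda}$. Lemma C.2(c) gives $\|\nabla^Pf_i(x)\|\le64\sqrt{n/\lambda}\,D_p$ for every $i$. So this is a $(K,a)$-instance.

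We say that the call $(x,i)$ *reads* the bit $\beta_{\nu,i}$ whenever $\nu^-$ leads at $x$. The reply is determined by the call and the bits it reads, so we may give these bits to the algorithm. A read is *fresh* if that bit has not been read before. A node is *heavy* once it has had at least $n_0$ fresh reads.

Pad the run to $\lceil K/40\rceil$ *phases* of $n_0$ calls each. Add a final phase that queries the output point with $n_0$ distinct indices. The total number of phases is $J\le K/40+2\le K/20$. Let $E$ be the event that the leaf $\pi_K$ is heavy at the end. If the algorithm does not fail, then $\pi_{K-1}$ leads at the output by Lemma C.2(b), so $E$ occurs.

**A reference experiment.** Suppose a node $\nu$ has had $j$ fresh reads, of which $v$ were ones. Under the true law $\mathbb P$, given $\pi$ and the history, its next fresh bit is one with probability

$$\frac{n_1+t\mathbf 1\{\nu\in\pi\}-v}{n-j}.$$

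Define $\mathbb P'$ by the same rule, except that the term $t\mathbf 1\{\nu\in\pi\}$ is omitted when $j<2n_0$. This is well defined, because any $2n_0\le n/8$ initial bits can be completed to a string with either total.

The two rules differ on at most $2n_0K$ reads. On such a read, both probabilities lie in $[1/4,3/4]$, since $j,t\le n/8$ and $3n/8\le n_1\le n/2$. They differ by at most $8t/(7n)$. For Bernoulli laws, $\mathrm{KL}(\theta\|\theta')\le(\theta-\theta')^2/(\theta'(1-\theta'))$. So each such read contributes at most $7t^2/n^2$ in either direction. By the chain rule for the joint law of $\pi$, the seed and the bits read,

$$\max\{\mathrm{KL}(\mathbb P\|\mathbb P'),\mathrm{KL}(\mathbb P'\|\mathbb P)\}\le14n_0Kt^2/n^2\le\lambda K/64.\tag{C.1}$$

**The leaf is rarely reached under $\mathbb P'$.** We claim that

$$\mathbb P'(E)\le e^{-K/6}.\tag{C.2}$$

The law $\mathbb P'$ can be realized with two tapes for each node, drawn independently of $\pi$ and across nodes. The *off tape* is a uniform string with $n_1$ ones. The *on tape* has the same first $2n_0$ entries and is completed uniformly to a string with $n_1+t$ ones. Successive fresh reads of $\nu$ consume its on tape if $\nu\in\pi$, and its off tape otherwise. Fix all tapes and the seed, so that only $\pi$ is random.

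Write $\mu\preceq\nu$ if $\mu$ is an ancestor of $\nu$ or equals $\nu$. Let $\mathrm{run}(\mu)$ be the run in which exactly the nodes $\preceq\mu$ use their on tapes. Let $r_j(\nu;\mu)$ be the number of fresh reads of $\nu$ in phase $j$ of $\mathrm{run}(\mu)$. For every level $k$,

$$\sum_{|\nu|=k}r_j(\nu;\mu)\le2n_0.\tag{C.3}$$

In the run for the path $\pi$, let $\nu_j(\pi)$ be the deepest node of $\pi$ that is heavy after phase $j$, or the root if there is none. Heavy nodes stay heavy, so $\nu_{j-1}(\pi)\preceq\nu_j(\pi)$.

A node of $\pi$ below $\nu_{j-1}(\pi)$ has had fewer than $n_0$ fresh reads before phase $j$. It has therefore had fewer than $2n_0$ after phase $j$, and its two tapes agree on all those entries. It follows that the run for $\pi$ coincides with $\mathrm{run}(\nu_{j-1}(\pi))$ up to the end of phase $j$.

Define

$$\mathcal A_j=\{\nu_j(\pi):\pi\text{ a path to a leaf}\},\qquad W_j=\sum_{\nu\in\mathcal A_j}(2/3)^{|\nu|}.$$

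Then $W_0=1$. A non-root node $\nu=\nu_j(\pi)$ is heavy after phase $j$ of the run for $\pi$, so

$$n_0\le\sum_{l=1}^jr_l(\nu;\nu_{l-1}(\pi))\le\sum_{l=1}^j\ \sum_{\mu\in\mathcal A_{l-1},\ \mu\preceq\nu}r_l(\nu;\mu).$$

Multiply by $(2/3)^{|\nu|}$ and sum over the non-root nodes $\nu\in\mathcal A_j$. By (C.3), for each $\mu$,

$$\sum_{\nu\succeq\mu}(2/3)^{|\nu|}r_l(\nu;\mu)\le6n_0(2/3)^{|\mu|}.$$

We obtain $W_j\le1+6\sum_{l<j}W_l$, and by induction $W_j\le7^j$.

If $E$ occurs, then $\pi_K\in\mathcal A_J$. This set contains at most $(3/2)^K7^J$ of the $2^K$ leaves. Therefore $\mathbb P'(E)\le(3/4)^K7^{K/20}\le e^{-K/6}$, which proves (C.2).

**Return to the true law.** For any two laws and any event $G$, the data processing inequality gives

$$\mathbb P_1(G)\log\frac1{\mathbb P_2(G)}\le\mathrm{KL}(\mathbb P_1\|\mathbb P_2)+\log2 .$$

Take $(\mathbb P_1,\mathbb P_2,G)=(\mathbb P',\mathbb P,E^c)$. Since $\mathbb P'(E^c)\ge1/2$, (C.1) gives

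$$\log\frac1{\mathbb P(E^c)}\le\frac{\lambda K}{32}+2\log2<\lambda K .$$

When $\lambda=1$, take instead $(\mathbb P,\mathbb P',E)$. Then (C.1) and (C.2) give

$$\mathbb P(E)\le\frac6{64}+\frac{6\log2}K<\frac12 .$$

The algorithm fails on $E^c$, so both claims follow. □

### C.5. Proof of Proposition C.5 for $1\le q<2$

**Construction.** Here each link is carried by only a few components. Following Arjevani et al. (2023), we confine the noise to the front of the chain.

Take levels of size $d_0\ge4(n_0K+1)Ke^{\lambda K/4}$, and put $t=\lceil\lambda/8\rceil$. Then $\lambda/8\le t\le\min\{\lambda,n/4\}$. Choose the nodes $\pi_k\in V_k$ and the sets $U_k\subseteq[n]$ of size $t$ uniformly and independently. Define

$$\xi_{k,i}=\frac nt\mathbf 1\{i\in U_k\},\qquad \chi_k(y)=\prod_{j\ge k}\mathbf 1\{\operatorname{mar}_{\pi_j}(y)<1\},$$

$$f_i=F_\pi+\sum_{k=1}^K(\xi_{k,i}-1)\,\mathcal S(g_k\chi_k).$$

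The average function is $F_\pi$.

Fix $x$. If $g_{k'}$ is not identically zero on $C(x)$, then by (M2) we have $\chi_k=0$ on $C(x)$ for all $k<k'$. So at most one product $g_k\chi_k$ is not identically zero on $C(x)$, and its index does not depend on $i$. Since $\|\xi_{k,i}\|_{(q)}=(n/t)^\alpha$, Lemmas C.1 and C.2(c) give

$$\|\nabla^Pf_i(x)\|_{(q)}\le\big(3+(n/t)^\alpha\big)D_p\le aD_p .$$

**Simulation.** Suppose that none of $\pi_k,\dots,\pi_K$ leads at $x$. By (M1), on $C(x)$ we have $g_j=0$ for $j>k$, and the indicators $\mathbf 1\{\operatorname{mar}_{\pi_j}<1\}$ equal one for $j\ge k$. The germ of $f_i$ at $x$ is then that of

$$f_i^{<k}+\xi_{k,i}\,\mathcal Sg_k,\tag{C.4}$$

where

$$f_i^{<k}=\tfrac12\|\cdot\|^2+\sum_{j<k}\mathcal S\Big(g_j\Big[1+(\xi_{j,i}-1)\prod_{j\le l<k}\mathbf 1\{\operatorname{mar}_{\pi_l}<1\}\Big]\Big)$$

depends only on $(\pi_j,U_j)_{j<k}$.

The simulation keeps a counter $k$, initially $1$. It answers a call $(x,i)$ from (C.4), and then increases the counter if $i\in U_k$. Once the counter reaches $K+1$, it answers truthfully.

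Call a query point or output point *lucky* if some $\pi_j$ leads at it, where $j$ is at least the value of the counter when the point is proposed. While the counter is at most $j$, the simulated history does not depend on $\pi_j$. So a lucky point occurs with probability at most

$$(N+1)K/d_0\le\tfrac14e^{-\lambda K/4}.$$

If no point is lucky, the true and simulated runs coincide. If in addition the final counter is at most $K$, then $\pi_K$ does not lead at the output, and the algorithm fails.

**Speed of the counter.** Extend the simulated run by cycling through the indices until the counter reaches $K+1$. Call level $k$ *slow* if the counter stays at $k$ after each of the first $n_0$ calls made once it has reached $k$.

Fix the seed and the data of the earlier levels. The indices queried while the counter equals $k$ then follow a fixed sequence until the first one that lies in $U_k$. The conditional probability that level $k$ is slow is therefore at least

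$$\prod_{j<n_0}\Big(1-\frac t{n-j}\Big)\ge\Big(1-\frac{2t}n\Big)^{n_0}\ge e^{-4tn_0/n}\ge e^{-\lambda/4}.$$

If at least $K/2$ levels are slow, the counter is still at most $K$ after $N$ calls. All levels are slow with probability at least $e^{-\lambda K/4}$. So the failure probability is at least $\frac34e^{-\lambda K/4}>e^{-\lambda K}$.

If $\lambda=1$, then $t=1$, and each level is slow with probability at least $1-n_0/n\ge15/16$. By Markov's inequality, at least $K/2$ levels are slow with probability at least $7/8$. The failure probability is then at least $7/8-1/4>1/2$. □

### C.6. Completing the proof of Theorem 6.1

Lemma C.4 gives the bound on $T$ and the bound $N>n/4$. By (3.3), it remains to prove $N=\Omega(nQ/m_*)$. Put $c_1=c_0/8$.

If $c_1Q/m_*<80$, the claim follows from $N>n/4$. If $n<64$, note that the algorithm has at most $N$ nonempty rounds. Lemma C.4 then gives $N\ge c_0Q/4\ge c_0nQ/256$.

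In the remaining case, $n\ge64$ and $K:=\lfloor c_1Q/m_*\rfloor\ge80$. In particular $m_*<Q$. We choose $\lambda$ as follows.

- If $m_*\ge n^{\alpha/p}$, take $\lambda=1$. The failure probability in Proposition C.5 is at least $1/2>\delta$.
- If $m_*<n^{\alpha/p}$, then $\alpha>0$, and (3.2) forces $m_*\ge(nQ/\ell)^{\alpha/(p+\alpha)}$. Take $\lambda=n/m_*^{p/\alpha}\in[1,n]$. Then $\lambda K\le nQ/m_*^{(p+\alpha)/\alpha}\le\ell$. The failure probability in Proposition C.5 is greater than $e^{-\ell}=\delta$.

In both cases $(n/\lambda)^{\alpha/p}\le m_*$. Since $64^{1/p}\le8$, we get $Ka^{1/p}\le8Km_*\le c_0Q$, so Lemma C.3 applies. A correct algorithm must therefore have

$$N>\frac{n_0K}{40}\ge\frac{c_1}{2560}\cdot\frac{nQ}{m_*}.$$

All constants above are absolute, and the theorem follows. □
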